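# How Much Can Random Data Deletion Help in Regularized Least Squares?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discarding training data at random can lower test loss. Budhraja, Gangrade, Olshevsky and Saligrama observed this in adaptive reinforcement learning, proved sufficient conditions for it in regularized risk minimization, and attributed it to distribution mismatch. We determine how large the benefit can be in well-specified linear regression with Gaussian noise and a convex regularizer. Suppose that the design is fixed, its second moment matrix is invertible and equals that of the test distribution, and a constant fraction of the data, at most one half, is deleted. Then the largest factor by which deletion can beat the best-tuned full-data estimator in dimension $d$ is $\Theta(d/\log d)$. This order is attained by a smooth, strongly convex regularizer built for the instance. The construction also works with $d$ i.i.d. samples from the test distribution itself. For ridge regression on the fixed designs above, the gain is at most $1/\alpha$, where $\alpha$ is the retained fraction, and this constant is optimal.

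## I. INTRODUCTION

An agent that adapts to its environment usually estimates a hidden context from a buffer of past trajectories. Budhraja et al. [1] found that such estimators often improve when part of the buffer is erased at random. To explain this, they studied regularized empirical risk minimization and gave a condition under which removing one random point lowers the test loss. For ridge regression their condition asks for a low signal-to-noise ratio (SNR), which they read as a measure of the mismatch between training and deployment.

That analysis concerns the sign of the effect, for one deleted point and a fixed regularization strength. The experiments in [1] delete between 10% and 50% of the data. We ask how large a benefit any strengthening of the theory could certify in this regime. Since deletion makes the penalty relatively stronger, we allow the full-data estimator to retune its penalty.

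We keep the regression model of [1], with squared loss, a linear truth and Gaussian noise, and allow any convex regularizer. Let $p=1-\alpha$ be the deleted fraction of $N$ points in dimension $d$. Call a fixed design *matched* if its second moment matrix is invertible and equals that of the test distribution. Our contributions are the following.

1. **A limit for all convex regularizers.** On a matched design, deletion gains a factor of at most $100d/(\alpha^2\log d)$. Moreover, for $p\le1/2$, a tuned full-data risk $r$ cannot be reduced below order $\min\{r,r^2/p^2\}$, where risks are in units of the ordinary least squares risk.
2. **A matching example.** For $p\le 1/2$, a regularizer built for the instance reduces $r$ to order $r^2/p^2$, for all $r$ between constant multiples of $\log(p^2d)/d$ and $p^2$, provided $p^2d$ is large. For constant $p$ its gain reaches order $d/\log d$. It works on a matched design, and also with $N=d$ i.i.d. samples and no distribution shift.
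3. **A threshold.** On matched designs with $p\le1/2$, suppose that the tuned risk is at least that of estimating one scalar mean. Then unbounded gains are possible exactly when the number of deleted points is unbounded relative to $\sqrt N$.
4. **The exact answer for ridge regression.** On matched designs the best possible gain is $1/\alpha$. The upper bound holds at every SNR.

## II. RELATED WORKS

Loog, Viering and Mey [2] showed that the risk of empirical risk minimization can increase with the sample size. Nakkiran et al. [3] proved that tuning removes this effect for ridge regression with isotropic Gaussian features. They also gave a heteroscedastic example in which the tuned risk rises from about 8.16 to about 8.18. Patil and Du [4] and Patil, Du and Tibshirani [5] proved that tuned ridge risk is monotone in proportional asymptotics, for features that are linear images of vectors with independent entries. Our ridge bound holds at finite sample size for arbitrary full-rank designs. Kolossov, Montanari and Tandon [6] obtain gains from informed data selection, whereas the deletion here ignores the data.

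The closest ancestor of our construction is due to Chatterjee [7, Prop. 1.5]; see also Zhang [8]. He showed that least squares over a convex set can be pulled toward a wide cross-section, making its worst-case risk exceed the minimax risk by a factor of order $\sqrt d$. We borrow this mechanism. The new step is to make two cross-sections compete, so that deletion changes the winner. Prasadan and Neykov [9, Cor. 2.12] bound the worst-case risk of constrained least squares, up to logarithms, by the geometric mean of the minimax and unconstrained risks. Our inequality (1) has a similar shape, but compares two sample sizes at each fixed parameter. Al-Ghattas [10] studies a different reversal, caused by shrinking the constraint set. We know of no earlier matching bounds on the gain from random deletion over all convex regularizers.

## III. PROBLEM STATEMENT

*Setup.* We observe
$$y_i=x_i^\top w_\star+\sigma z_i,\qquad i\in[N],$$
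where $x_i\in\mathbb R^d$, $\sigma>0$, and the $z_i$ are independent standard Gaussians, independent of the features. Let $X$ have rows $x_i^\top$, and put $M=X^\top X$. If the test features have second moment matrix $\Sigma$, the test loss is
$$L(w)=(w-w_\star)^\top\Sigma(w-w_\star).$$
This is the loss on noiseless test labels, as in [1]. It is also the excess loss on noisy test labels.

Let $R:\mathbb R^d\to\mathbb R\cup\{\infty\}$ be proper, closed and convex. For $S\subseteq[N]$ and $\lambda>0$, define
$$\hat w_{S,\lambda}\in\arg\min_w\ \sum_{i\in S}(y_i-x_i^\top w)^2+\lambda R(w).$$
We assume that minimizers exist. Ties are broken by any measurable rule that does not see the deleted labels.

Random deletion removes a uniformly random set of $k$ points, $1\le k<N$, and retains the rest, $S$. Put $p=k/N$ and $\alpha=1-p$. Define
$$L_{\rm full}(\lambda)=\mathbb E L(\hat w_{[N],\lambda}),\qquad L_{\rm del}(\lambda)=\mathbb E L(\hat w_{S,\lambda}),\qquad L_*=\inf_{\lambda>0}L_{\rm full}(\lambda).$$
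The **gain** from deletion is
$$G=\sup_{\lambda>0}\frac{L_*}{L_{\rm del}(\lambda)},$$
with $0/0=1$. Our upper bounds use one assumption.

**Assumption 1 (Bounded mismatch).** The features are fixed, $M$ is invertible, and $M/N\preceq\Sigma\preceq\kappa M/N$.

Rescaling $\Sigma$ leaves $G$ unchanged, so $\kappa$ is a relative condition number. A matched design has $\kappa=1$. For the isotropic test distribution of [1], $\kappa$ is the condition number of $M$.

## IV. LIMITS OF DATA DELETION

We begin with the general bound, which is proved in Appendix A.

**Theorem 1 (Limited benefit).** *Suppose that Assumption 1 holds and $d\ge2$. For every $R$ as above, every $w_\star$ and every $\lambda>0$,*
$$L_{\rm full}(\lambda/\alpha)\le\frac\kappa\alpha\left(3L_{\rm del}(\lambda)+2p\sqrt{\frac{\sigma^2d}{N}\,L_{\rm del}(\lambda)}\right).\tag{1}$$
*Moreover,*
$$G\le\frac{100\,\kappa\,d}{\alpha^2\log d}.\tag{2}$$

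*Proof Sketch.* Averaging the deleted objective over $S$ gives $\alpha$ times the full objective with penalty $\lambda/\alpha$. Comparing their optimality conditions yields (1). This leaves the gain uncontrolled when $L_{\rm del}$ is very small. In that case a Gaussian change of measure shows that the penalized objective grows steeply in every direction, so the full-data estimator with penalty $2\lambda/\alpha$ is also accurate. ∎

The proof uses only that $S$ is independent of the noise and contains each point with probability $\alpha$. It therefore also covers deletion of whole groups of points.

We next show that these bounds are attained without mismatch. Consider two designs, both with $\Sigma=I/N$.

- **(F)** Here $d\le N$, $x_i=e_i$ for $i\le d$, and $x_i=0$ for $i>d$. This design is matched.
- **(I)** Here $d=N$, and the training and test features are i.i.d. uniform on $\{e_1,\dots,e_d\}$.

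**Theorem 2 (Large gains without mismatch).** *Let $\sigma=1$, $p\le1/2$ and $q:=p\sqrt d\ge2$. Suppose that*
$$\frac{4\log q}{d}\le r\le10^{-5}p^2.$$
*For each of the designs (F) and (I), there are $w_\star$ and a $C^\infty$, strongly convex regularizer $R$ such that*
$$L_*\ge\frac r{400}\cdot\frac dN,\qquad L_{\rm del}(1)\le2\cdot10^5\,\frac{r^2}{p^2}\cdot\frac dN.$$
*In fact, with probability at least $0.7$, the bound $L(\hat w_{[N],\lambda})\ge rd/(256N)$ holds for all $\lambda>0$ simultaneously.*

*Proof Sketch.* Take the convex hull of a small ball centered at $w_\star$ and a small cube centered at the origin. Least squares over this set moves toward the end that fits the noise better. The cube's fit is proportional to the $\ell_1$ norm of the noise, and the ball's fit to its $\ell_2$ norm. In design (F), deletion multiplies the first norm by about $\alpha$ and the second by about $\sqrt\alpha$. We choose the sizes so that the cube wins on the full data and the ball wins after deletion. Dilating the set does not repair the full-data estimator, so tuning does not help. Appendix B gives the proof. ∎

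For instance, fix $p$ and take $r=N^{-1/2}$ in design (I), with $N$ large. The full-data estimator has risk $\Omega(N^{-1/2})$ even if an oracle chooses $\lambda$ after seeing the sample. After random deletion the risk is $O(N^{-1})$.

**Corollary 3 (Largest possible gain).** *Let $2\le d\le N$ and $p\le1/2$. Take suprema over matched designs, parameters $w_\star$ and convex regularizers.*

*(a) If $p\ge p_0>0$, then for a constant $c(p_0)>0$,*
$$c(p_0)\,\frac d{\log d}\le\sup G\le400\,\frac d{\log d}.$$

*(b) Restrict to problems with $L_*\ge\sigma^2/N$, and put $q=p\sqrt d$. Then $\sup G\le\max\{12,64q^2\}$. For $q\ge q_0$, also $\sup G\ge cq^2/\log q$. Here $c,q_0>0$ are absolute constants.*

Since $q\le k/\sqrt N$, with equality when $d=N$, part (b) gives the threshold stated in the introduction.

*Application to Ridge Regression.* For the quadratic penalty studied in [1], the limit is much lower and does not depend on the dimension. The proof is in Appendix C.

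**Theorem 4 (Ridge regression).** *Suppose that Assumption 1 holds and $R(w)=\|w\|^2$. For every $w_\star$, $\sigma$ and $\lambda>0$,*
$$L_{\rm full}(\lambda)\le\frac1\alpha\min\left\{\kappa,\ 1+\frac{\kappa k}{N-1}\right\}L_{\rm del}(\lambda).\tag{3}$$
*For each rational $\alpha\in(0,1)$, the supremum of $G$ over matched ridge problems of all sizes is exactly $1/\alpha$.*

Thus, on a matched design, deleting 10% of the data lowers the ridge risk by at most 10%. Under Assumption 1, the single deletion analyzed in [1] lowers the expected risk by a fraction $O(\kappa/N)$ at most, however small the SNR is. Appendix C shows that this order is attained, at a common small $\lambda$, whenever $\kappa$ is an integer dividing $N$.

**Remark 1 (Scope).** The regularizer in Theorem 2 is built around $w_\star$ and depends on $d$, $p$ and $r$. It shows what smoothness and convexity permit, and we have not optimized its constants. Like the ridge penalty, it does not have the globally bounded gradient assumed in the general theorem of [1]. The dimension grows in our examples, so they do not conflict with the remark in [1] about a fixed distribution as $N\to\infty$. The upper bounds are for fixed designs, and we claim no matching upper bound for design (I).

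## V. CONCLUSION

In Gaussian linear regression with a convex penalty, random deletion can help greatly without any distribution mismatch. On matched designs, deleting a constant fraction of at most one half can gain a factor of order $d/\log d$, and no more. For ridge regression the corresponding limit is $1/\alpha$, so large gains on matched designs require a different penalty. We have not determined the exact order of the largest gain as $p\to0$. Our results also leave aside the feedback between estimator and data that arises over several rounds of adaptive RL.

## APPENDIX

Throughout, $Q$ is the coordinate projection of $\mathbb R^N$ onto $S$, and $\Pi=I-Q$. We write $\|v\|_W^2=v^\top Wv$, and $\mathbb E_S$ averages over $S$ only.

### A. Proof of Theorem 1

Change variables to $\theta=X(w-w_\star)/\sigma$. Put $g(\theta)=\lambda R(w)/(2\alpha\sigma^2)$ on the range of $X$, and $g=\infty$ elsewhere. Define
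$$J_S(\theta)=\langle Qz,\theta\rangle-\tfrac12\|Q\theta\|^2-\alpha g(\theta),\qquad J(\theta)=\langle z,\theta\rangle-\tfrac12\|\theta\|^2-g(\theta).$$
Then $\mathbb E_SJ_S=\alpha J$. The deleted estimator $\theta_S$ maximizes $J_S$. The full-data estimators $\theta_1$ and $\theta_2$, with penalties $\lambda/\alpha$ and $2\lambda/\alpha$, maximize $J$ and $J-g$ respectively. Both are proximal maps of $z$, hence Lipschitz and square integrable.

Let $\varepsilon^2=\mathbb E\|\theta_S\|^2$, which we may assume finite. We prove three lemmas and then the theorem. The first lemma adds two optimality inequalities, as in stability arguments [11].

**Lemma 5.** $\alpha\,\mathbb E\|\theta_1\|^2\le3\varepsilon^2+2p\sqrt d\,\varepsilon$.

*Proof.* By optimality and the convexity of $g$,
$$J_S(\theta_S)\ge J_S(\theta_1)+\tfrac12\|Q(\theta_1-\theta_S)\|^2,\qquad J(\theta_1)\ge J(\theta_S)+\tfrac12\|\theta_1-\theta_S\|^2.$$
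Since $\theta_1$ does not depend on $S$, we have $\mathbb E_SJ_S(\theta_1)=\alpha J(\theta_1)$. Averaging over $S$ and then over $z$ gives
$$\tfrac12\mathbb E\|Q(\theta_1-\theta_S)\|^2+\tfrac\alpha2\mathbb E\|\theta_1-\theta_S\|^2\le\mathbb E\big[J_S(\theta_S)-\alpha J(\theta_S)\big].\tag{4}$$
Put $a^2=\mathbb E\|Q\theta_S\|^2$, $b^2=\mathbb E\|\Pi\theta_S\|^2$ and $x^2=\alpha\mathbb E\|\theta_1\|^2$, so that $a^2+b^2=\varepsilon^2$.

On the right of (4), the function $g$ cancels and $Q-\alpha I=pQ-\alpha\Pi$. Given $S$, the vector $\theta_S$ is independent of $\Pi z$, so $\mathbb E\langle\Pi z,\theta_S\rangle=0$. Also $Q\theta_S$ lies in the range of $QX$, whose dimension is at most $d$. Hence $\mathbb E\langle Qz,\theta_S\rangle\le\sqrt d\,a$, and the right side is at most
$$p\sqrt d\,a-\tfrac p2a^2+\tfrac\alpha2b^2.$$
Next, $\mathbb E\|Q\theta_1\|^2=x^2$ and $\mathbb E\|\Pi\theta_1\|^2=px^2/\alpha$. By Cauchy–Schwarz, the left side is at least
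$$x^2+\tfrac{1+\alpha}2a^2+\tfrac\alpha2b^2-(1+\alpha)xa-\sqrt{\alpha p}\,xb.$$
Using $\sqrt{\alpha p}\le1/2$, we obtain
$$x^2+a^2\le x(2a+b/2)+p\sqrt d\,\varepsilon\le\tfrac12x^2+\tfrac12(2a+b/2)^2+p\sqrt d\,\varepsilon.$$
The claim follows because $(2a+b/2)^2-2a^2\le3(a^2+b^2)$. ∎

Let $F_S(z)=\max_\theta J_S(\theta)$ and $\Psi=\mathbb E_SF_S$. Each $F_S$ is finite and convex, with subgradient $Q\theta_S$. We use the Gaussian Poincaré inequality [12, Ch. 3]: a locally Lipschitz $f$ with $\mathbb E\|\nabla f(z)\|^2<\infty$ is square integrable and satisfies $\operatorname{Var}f(z)\le\mathbb E\|\nabla f(z)\|^2$.

It follows that each $F_S$ is square integrable, so $g(\theta_S)$ is integrable. Add a constant to $g$ so that $\mathbb Eg(\theta_S)=0$, and put $\bar\theta=\mathbb E\theta_S$. The bound on $\mathbb E\langle Qz,\theta_S\rangle$, the Poincaré inequality and Jensen's inequality give
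$$\mathbb E\Psi\le\varepsilon\sqrt d,\qquad\operatorname{Var}\Psi\le\varepsilon^2,\qquad\|\bar\theta\|\le\varepsilon,\qquad g(\bar\theta)\le0.\tag{5}$$
Write $V(\theta)=\frac12\|\theta\|^2+g(\theta)$ and $u=\sqrt{\log d}$.

**Lemma 6 (Growth).** *For every $\theta$, $V(\theta)\ge u\|\theta\|-2\varepsilon\sqrt d/\alpha$.*

*Proof.* For all $z$ and $\theta$,
$$\Psi(z)\ge\mathbb E_SJ_S(\theta)=\alpha\big(\langle z,\theta\rangle-V(\theta)\big).\tag{6}$$
Choose a unit vector $v$ with $\langle v,\theta\rangle=\|\theta\|$. The likelihood ratio of $z+uv$ with respect to $z$ has mean $1$ and second moment $e^{u^2}=d$. Therefore
$$\alpha\big(u\|\theta\|-V(\theta)\big)\le\mathbb E\Psi(z+uv)\le\mathbb E\Psi+\sqrt{d\operatorname{Var}\Psi}\le2\varepsilon\sqrt d.\qquad∎$$

**Lemma 7.** *If $\varepsilon\le u/2$, then $\mathbb E\|\theta_2\|^2\le100\,\varepsilon^2d/(\alpha^2\log d)$.*

*Proof.* The function $J-g$ is 1-strongly concave, so
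$$(J-g)(\theta_2)\ge(J-g)(\bar\theta)+\tfrac12\|\theta_2-\bar\theta\|^2.$$
Expanding and using (5) gives
$$\langle z,\theta_2\rangle-2V(\theta_2)\ge\langle z,\bar\theta\rangle-\varepsilon\|\theta_2\|.$$
Together with (6) at $\theta_2$, this yields $V(\theta_2)\le\Psi/\alpha-\langle z,\bar\theta\rangle+\varepsilon\|\theta_2\|$. Lemma 6 and (5) now give
$$\frac u2\|\theta_2\|\le\frac{3\varepsilon\sqrt d}\alpha+\frac{|\Psi-\mathbb E\Psi|}\alpha+|\langle z,\bar\theta\rangle|.$$
The $L^2$ norm of the right side is at most $5\varepsilon\sqrt d/\alpha$. ∎

*Proof of Theorem 1.* Assumption 1 gives
$$\sigma^2\|\theta\|^2/N\le L(w)\le\kappa\sigma^2\|\theta\|^2/N.$$
Thus Lemma 5 implies (1). If $\varepsilon\le u/2$, Lemma 7 gives the bound needed for (2). If $\varepsilon>u/2$, Lemma 5 gives
$$\frac{\mathbb E\|\theta_1\|^2}{\varepsilon^2}\le\frac{3+4\sqrt{d/\log d}}\alpha\le\frac{7d}{\alpha\log d}.$$
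As $\lambda$ was arbitrary, (2) follows. ∎

### B. Proofs of Theorem 2 and Corollary 3

We treat the full and the retained samples together. Put $n=d$ for the former and $n=\alpha d$ for the latter. Summing over the sample in question, let
$$\xi=\sum_iz_ix_i,\qquad D=\sum_ix_ix_i^\top.$$
Up to an additive constant, the training loss is $-2\mathcal J(w)$, where
$$\mathcal J(w)=\langle\xi,w\rangle-\tfrac12\|w-w_\star\|_D^2.$$
In both designs $D$ is diagonal, $\operatorname{Tr}D\le d$, and $\mathbb E\,\xi^\top D\xi=\mathbb E\operatorname{Tr}D^2\le2d$. Define $\rho_n=\mathbb E\|\xi\|_1/\sqrt{nd}$.

**Lemma 8 (Noise norms).** *In both designs,*
$$\operatorname{Var}\|\xi\|_1\le d,\qquad\mathbb E(\|\xi\|-\sqrt n)^2\le4,\qquad\rho_d\ge\pi^{-1/2},\qquad\rho_{\alpha d}\le(1-p/5)\rho_d.$$

*Proof.* In both designs $\mathbb E\|\xi\|^2=n$. Since $(\|\xi\|-\sqrt n)^2\le(\|\xi\|^2-n)^2/n$, the second claim follows once $\operatorname{Var}\|\xi\|^2\le4n$.

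In design (F), $\xi$ has $m$ independent standard Gaussian entries and is otherwise zero. The count $m$ is constant or hypergeometric, with mean $n$ and variance at most $n$. Conditioning on $m$ gives $\operatorname{Var}\|\xi\|_1\le n$ and $\operatorname{Var}\|\xi\|^2\le3n$. Also $\rho_n=\sqrt{2n/(\pi d)}$, which gives the last two claims.

In design (I), the sample consists of $n$ i.i.d. points. Dropping point $i$ changes $\|\xi\|_1$ by at most $|z_i|$, so the Efron–Stein inequality [12, Ch. 3] gives $\operatorname{Var}\|\xi\|_1\le n$. The terms in
$$\|\xi\|^2=\sum_iz_i^2+2\sum_{i<j}z_iz_j\mathbf 1\{x_i=x_j\}$$
are uncorrelated, so its variance is $2n+2n(n-1)/d\le4n$.

Let $\phi_n=\mathbb E\,(1+\mathrm{Bin}(n-1,1/d))^{-1/2}$. Size-biasing gives $\mathbb E\sqrt{\mathrm{Bin}(n,1/d)}=(n/d)\phi_n$, and hence
$$\rho_n=\sqrt{2n/(\pi d)}\,\phi_n.$$
Jensen's inequality gives $\phi_d\ge2^{-1/2}$. One more binomial trial succeeds with probability $1/d$, and a success multiplies the integrand by at least $2^{-1/2}>0.7$. Thus $\phi_{j+1}\ge(1-0.3/d)\phi_j$, and so $\phi_d\ge(1-0.3p)\phi_{\alpha d}$. Finally,
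$$\frac{\rho_{\alpha d}}{\rho_d}\le\frac{1-p/2}{1-0.3p}\le1-\frac p5.\qquad∎$$

*The construction.* Set
$$A=\sqrt{rd},\qquad\delta=\frac{60A^2}q,\qquad\beta=\frac{1+p/10}{\rho_d}\le2,\qquad w_\star=\frac A{\sqrt d}(1,\dots,1).$$
The hypotheses give $A^2\ge4\log q>1$ and $q^2\ge10^5A^2$. Define
$$B=\{w:\|w-w_\star\|\le\delta\},\qquad C=\frac{\beta\delta}{\sqrt d}[-1,1]^d,\qquad K=\operatorname{conv}(B\cup C).$$
Points of $C$ have norm at most $2\delta$. The maxima of $\langle\xi,\cdot\rangle$ over $B$ and $C$ are
$$h_B=\langle\xi,w_\star\rangle+\delta\|\xi\|,\qquad h_C=\beta\delta\|\xi\|_1/\sqrt d.$$

**Lemma 9 (Deletion changes the winner).** *For each of the two samples there is an event $\mathcal E$, with $\Pr(\mathcal E^c)\le3\cdot10^4/q^2\le0.3$, on which*
$$\sqrt d/2\le\|\xi\|\le2\sqrt d,\qquad|\langle\xi,w_\star\rangle|\le A^2.$$
*On this event, $h_C-h_B\ge3A^2$ for the full sample, and $h_C-h_B\le-A^2$ for the retained sample.*

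*Proof.* Let $\mathcal E$ be the event that
$$\big|\|\xi\|-\sqrt n\big|\le\frac q{60},\qquad\frac\beta{\sqrt d}\big|\|\xi\|_1-\mathbb E\|\xi\|_1\big|\le\frac q{60},\qquad|\langle\xi,w_\star\rangle|\le A^2.$$
By Lemma 8 and Chebyshev's inequality, each of the first two conditions fails with probability at most $14400/q^2$. Given $D$, the variable $\langle\xi,w_\star\rangle$ is centered Gaussian with variance at most $A^2$. So the third fails with probability at most $2e^{-A^2/2}\le2/q^2$. The bounds on $\|\xi\|$ follow from $d/2\le n\le d$ and $q\le\sqrt d/2$.

On $\mathcal E$, the quantity $Z=\beta\|\xi\|_1/\sqrt d-\|\xi\|$ is within $q/30$ of $\sqrt n(\beta\rho_n-1)$. For the full sample this center equals $q/10$. For the retained sample it is at most
$$\sqrt{\alpha d}\,\big((1+p/10)(1-p/5)-1\big)\le-q/15.$$
Thus $\delta Z\ge4A^2$ in the first case and $\delta Z\le-2A^2$ in the second. Now use $h_C-h_B=\delta Z-\langle\xi,w_\star\rangle$. ∎

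**Lemma 10 (Retained sample).** *There is a random variable $U$ with $\mathbb EU\le33\delta^2$ such that every maximizer $w$ of $\mathcal J$ over $K$ satisfies $\|w-w_\star\|^2\le U$.*

*Proof.* Write $w=(1-s)c+sb$ with $c\in C$, $b\in B$ and $s\in[0,1]$. Then
$$\|w-w_\star\|^2\le\big((1-s)A+2\delta\big)^2\le2(1-s)A^2+8\delta^2.$$
On $\mathcal E$ we have $\mathcal J(w)\le h_B-(1-s)A^2$. Comparing with the feasible point $w_\star+\delta\xi/\|\xi\|$ gives
$$(1-s)A^2\le\frac{\delta^2\,\xi^\top D\xi}{2\|\xi\|^2}\le\frac{2\delta^2\,\xi^\top D\xi}d.$$
We may therefore take
$$U=8\delta^2+4\delta^2\,\xi^\top D\xi/d+2A^2\mathbf 1_{\mathcal E^c}.$$
Its mean is at most $16\delta^2+6\cdot10^4A^2/q^2\le33\delta^2$, because $A\ge1$. ∎

**Lemma 11 (Full sample).** *Let $\eta=d^{-1/2}$. On $\mathcal E$, the following holds for every $t\ge0$. If $w\in tK$ and $\|w-w_\star\|<A/16$, then some $w'\in(1-\eta)tK$ satisfies $\mathcal J(w')>\mathcal J(w)$ and $\|w'\|<\|w\|$.*

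*Proof.* Let $t_1=A/(8\delta)$ and $\tau=\min\{t,t_1\}$. Choose $c^*\in C$ attaining $h_C$, and put $w'=(1-\eta)\tau c^*$. Then $w'\in(1-\eta)tK$ and $\|w'\|\le A/4<\|w\|$.

Each coordinate of $w'-w_\star$ has magnitude at most $5A/(4\sqrt d)$. Since $\operatorname{Tr}D\le d$, this gives $\frac12\|w'-w_\star\|_D^2\le25A^2/32$. Also $\eta\tau h_C\le\eta(A/4)\|\xi\|\le A^2/2$. Hence
$$\mathcal J(w')>\tau h_C-\tfrac32A^2.\tag{7}$$

Suppose first that $t\le t_1$, and write $w=t((1-s)c+sb)$ as before. Then $\|w-tsw_\star\|\le2t\delta\le A/4$, so $|ts-1|\le5/16$ and $ts\ge1/2$. By Lemma 9,
$$\mathcal J(w)\le th_C-ts(h_C-h_B)\le th_C-\tfrac32A^2,$$
and (7) gives the claim.

Suppose next that $t>t_1$. Lemma 9 gives $h_C\ge\delta\|\xi\|$, so (7) yields $\mathcal J(w')>A\|\xi\|/8-\frac32A^2$. On the other hand,
$$\mathcal J(w)\le\langle\xi,w\rangle\le A^2+A\|\xi\|/16.$$
The claim follows because $\|\xi\|\ge\sqrt d/2\ge q\ge40A$. ∎

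*Proof of Theorem 2.* Every convex body is a Hausdorff limit of convex bodies with $C^\infty$ boundary [13, §3.4]. Since $0$ is interior to $K$, we can choose such bodies with
$$(1-\eta/j)K\subseteq K_j\subseteq K,\qquad j\ge1.$$
The gauge $\gamma_j(w)=\inf\{t>0:w\in tK_j\}$ is convex, and smooth away from $0$. Fix a smooth, convex, nondecreasing function $\psi$ that vanishes on $[0,1]$ and is positive on $(1,\infty)$. Then
$$R_j(w)=\|w\|^2/j+j\,\psi(\gamma_j(w))$$
is $C^\infty$ and strongly convex.

*Full sample.* Fix any $j$ and $\lambda>0$. Let $w$ be the estimator and $t=\gamma_j(w)$, so that $w\in tK$. Suppose that $\mathcal E$ holds and $\|w-w_\star\|<A/16$. The point $w'$ of Lemma 11 lies in $tK_j$. It has smaller training loss, smaller norm and no larger gauge than $w$, which contradicts optimality. Thus on $\mathcal E$, for all $\lambda$,
$$L(\hat w_{[N],\lambda})\ge\frac{A^2}{256N}=\frac{rd}{256N}.$$
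Since $\Pr(\mathcal E)\ge0.7$, we get $L_*\ge rd/(400N)$.

*Retained sample.* Let $w_j$ be the estimator for $R_j$ with $\lambda=1$. Comparison with $0$ gives $j\psi(\gamma_j(w_j))\le\|y\|^2$. The function $\psi$ grows at least linearly at infinity, and $K_j\subseteq K$. So $\|w_j\|$ is at most a constant multiple of $1+\|y\|^2$, uniformly in $j$, and every cluster point of $(w_j)$ lies in $K$.

Each interior point $v$ of $K$ lies in $K_j$ for large $j$, so $R_j(v)\to0$. Comparison with these points shows that every cluster point maximizes $\mathcal J$ over $K$. Lemma 10 and the reverse Fatou lemma give
$$\limsup_j\mathbb E\|w_j-w_\star\|^2\le33\delta^2.$$
Taking $R=R_j$ for a large $j$, we obtain
$$L_{\rm del}(1)\le\frac{34\delta^2}N=122400\,\frac{r^2}{p^2}\cdot\frac dN.\qquad∎$$

*Proof of Corollary 3.* For $q\ge q_0$, the choice $r=400(\log q)/d$ is admissible in Theorem 2. With design (F) it gives $L_*\ge1/N$ and $G\ge cq^2/\log q$. This proves the lower bound in (b), and also in (a) when $q\ge q_0$. If $q<q_0$ in (a), then $d$ is bounded in terms of $p_0$. It then suffices to constrain $w$ to a single point, which gives $G=1$.

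The upper bound in (a) is (2). For (b), put $G_\lambda=L_*/L_{\rm del}(\lambda)$. Dividing (1) by $L_*\ge\sigma^2/N$ gives
$$\tfrac12\le\frac3{G_\lambda}+\frac{2q}{\sqrt{G_\lambda}}.$$
One of the two terms is at least $1/4$, so $G_\lambda\le\max\{12,64q^2\}$. ∎

### C. Ridge regression calculations

*Proof of (3).* Let $H=X(M+\lambda I)^{-1}X^\top$, so that $0\preceq H\preceq I$, and put $b=(H-I)Xw_\star$. The full-data error in the fitted values is $\Delta=b+\sigma Hz$.

The normal equations give the classical leave-out identity (cf. [14])
$$X\hat w_{S,\lambda}=H(Qy+\Pi X\hat w_{S,\lambda}).$$
Hence $\Delta_S=X(\hat w_{S,\lambda}-w_\star)$ satisfies
$$(I-H\Pi)\Delta_S=v,\qquad v:=b+\sigma HQz.$$

Let $W$ equal $NXM^{-1}\Sigma M^{-1}X^\top$ on the range of $X$, and the identity on its orthogonal complement. Then $I\preceq W\preceq\kappa I$ and $NL(w)=\|X(w-w_\star)\|_W^2$. Direct computation gives
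$$\mathbb E\|v\|_W^2=\|b\|_W^2+\alpha\sigma^2\operatorname{Tr}(HWH)\ge\alpha\,\mathbb E\|\Delta\|_W^2.\tag{8}$$
Put $\zeta=(I-\Pi H)Wv$. Then $\langle\zeta,\Delta_S\rangle=\|v\|_W^2$, so by Cauchy–Schwarz,
$$\big(\mathbb E\|v\|_W^2\big)^2\le\mathbb E\|\zeta\|_{W^{-1}}^2\ \mathbb E\|\Delta_S\|_W^2.\tag{9}$$
Expanding and using $W^{-1}\preceq I$ gives
$$\|\zeta\|_{W^{-1}}^2\le\|v\|_W^2+\|\Pi(HW-I)v\|^2-\|\Pi v\|^2.\tag{10}$$
Let $p'=k/(N-1)$. For $i\ne j$ we have $\Pr(i\notin S,\ j\in S)=\alpha p'$. Thus, for every fixed matrix $T$,
$$\mathbb E\|\Pi Tv\|^2=p\|Tb\|^2+\alpha p'\sigma^2\sum_{i\ne j}(TH)_{ij}^2\le p'\,\mathbb E\|Tv\|^2.\tag{11}$$

Take $T=HW-I=(H-W^{-1})W$. Since $\|H-W^{-1}\|_{\rm op}\le1$, we have $\|Tv\|^2\le\kappa\|v\|_W^2$. Equations (10) and (11) give
$$\mathbb E\|\zeta\|_{W^{-1}}^2\le(1+\kappa p')\,\mathbb E\|v\|_W^2.$$
With (8) and (9), this proves the second bound in (3).

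For the first bound, repeat the argument with $W$ replaced by $I$. We claim that
$$\mathbb E\|\Pi(I-H)v\|^2\le\mathbb E\|\Pi v\|^2.\tag{12}$$
Compare the two sides using the equality in (11). For the first term, $\|(I-H)b\|\le\|b\|$. For the second, fix $j$. For any function $f$,
$$\sum_{i:\,i\ne j}f(H)_{ij}^2=\big(f(H)^2\big)_{jj}-\big(f(H)_{jj}\big)^2$$
is the variance of $f$ under the spectral measure of $H$ at $e_j$. The function $h\mapsto h-h^2$ is 1-Lipschitz on $[0,1]$, so its variance is at most that of $h\mapsto h$. Summing over $j$ proves (12).

Equations (8)–(10) now give $\mathbb E\|\Delta_S\|^2\ge\alpha\,\mathbb E\|\Delta\|^2$. Returning to the $W$-norm costs at most a factor $\kappa$. ∎

*The constant $1/\alpha$ is optimal.* By (3), $G\le1/\alpha$ on matched designs. For the converse, let $m=\lceil(N+k)/2\rceil$. Give $m$ points the feature $e_1$, and give each remaining point its own new basis vector. Take $\Sigma=M/N$, $\sigma=1$ and $w_\star=te_1$. Then
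$$NL_{\rm full}(\lambda)=\frac{m(\lambda^2t^2+m)}{(m+\lambda)^2}+\frac{N-m}{(1+\lambda)^2},$$
so $NL_*\to N-m+1$ as $t\to\infty$.

At least $m-k$ copies of $e_1$ survive deletion. Hence, for every $t$,
$$\lim_{\lambda\downarrow0}NL_{\rm del}(\lambda)\le\alpha(N-m)+\frac m{m-k}\le\alpha(N-m)+\frac2\alpha.$$
Letting $t\to\infty$, and then $N\to\infty$ with $\alpha$ fixed, gives $G\to1/\alpha$. This completes the proof of Theorem 4. ∎

*The order $\kappa/N$ for one deletion.* Let $\kappa$ be an integer dividing $N=d$. Let $P$ be block diagonal, with $\kappa\times\kappa$ blocks whose entries all equal $1/\kappa$. Put
$$\Gamma=I+(\kappa-1)P,\qquad X=\Gamma^{-1/2},\qquad\Sigma=I,\qquad w_\star=0,\qquad\sigma=1.$$
The rows of $X$ have equal norms, as in [1], and $M$ has condition number $\kappa$.

As $\lambda\downarrow0$, the risk tends to the trace of the inverse Gram matrix of the retained rows. For the full sample this is $\operatorname{Tr}\Gamma$. By the Schur complement formula, deleting row $i$ lowers it by $(\Gamma^2)_{ii}/\Gamma_{ii}$. Since $\Gamma_{ii}=2-1/\kappa$ and $(\Gamma^2)_{ii}=\kappa+1-1/\kappa$, the relative decrease exceeds $\kappa/(4N)$ for all sufficiently small $\lambda$.
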